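# Exact Minimax Rules under Zero-One Loss for Robust Sensor Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

This article estimates a location parameter $\theta$ from $N$ independent measurements $Z_j=\theta+V_j$ whose noise distributions are uncertain. Its rules minimize, exactly and among all estimators, the largest probability of an error greater than a tolerance $e$.

Suppose that each noise is standard Gaussian except for a known fraction $\varepsilon$ of arbitrary symmetric contamination. If $\theta$ is unrestricted, then Huber's estimator, with an explicit clipping point and a random tie-break, is minimax for every $N$, every $e$, and every $\varepsilon\in(0,1)$. This is a finite-sample form of Huber's asymptotic theorem of 1964, and its proof uses Katona's intersection theorem. If $\theta$ lies in an interval longer than $4e$, or in a grid of at least three points spaced $2e$ apart, then a modified rule is minimax provided that $N\ge N_0(\varepsilon)$ and that confidence $\frac12$ is attainable.

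Suppose instead that each noise is known only to have tails no larger than the standard Cauchy tails. If $2e\ge1$, then rules of the same kind are minimax for every $N$ on the line, on intervals, and on grids.

## 1 Introduction

This article concerns the fusion of $N$ independent measurements $Z_j=\theta+V_j$ when the noise distributions are known only to lie in an uncertainty class. The loss is one if the error exceeds a tolerance $e$ and zero otherwise. A minimax rule $\delta$ therefore gives the interval $\delta\pm e$ of greatest guaranteed confidence.

[Zeytinoglu and Mintz, 1984] solves this problem for one measurement with known noise that has a monotone likelihood ratio. [Zeytinoglu and Mintz, 1988] allows uncertain noise and treats a sample through its median. [McKendall and Mintz, 1990] exhibits two obstacles to going further, both present with a single measurement. Cauchy noise makes the minimax rule non-monotonic. So does an uncertainty class for which the robust problem fails to reduce to a problem with one known noise distribution. The present article proves such a reduction, with many measurements, in two problems.

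The first problem is the model of [Huber, 1964]: the noise is Gaussian with a fraction $\varepsilon$ of arbitrary symmetric contamination. Huber's minimax theorem for this model concerns asymptotic variance. The finite-sample theorem of [Huber, 1968] concerns a different model and a different criterion. There the contamination is asymmetric, so that a bias persists at all sample sizes, and the criterion is the larger of the two one-sided error probabilities. That theorem rests on a stochastic ordering of likelihood ratios [Huber, 1965; Huber and Strassen, 1973], as does recent work on finite-sample robust tests [Fauß et al., 2021; Gül, 2026]. Other refinements, such as [Fraiman et al., 2001] and [Ruckdeschel, 2010], are asymptotic.

Under symmetric contamination the stochastic ordering fails at small tolerances. Theorem 1 shows that, for unrestricted $\theta$, Huber's estimator is nevertheless exactly minimax at every sample size. The theorem also covers the logistic distribution and other smooth log-concave distributions that satisfy a unimodality condition. Theorem 3 treats a restricted parameter when $N$ is large enough and the risk is at most $\frac12$.

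The second problem uses an envelope class of the kind introduced in [Zeytinoglu and Mintz, 1988]: the noise may be asymmetric or multimodal, and only bounds on its two tails are known. Theorem 4 gives conditions under which the problem is solved for every $N$. They hold for the Cauchy envelope when $2e\ge1$, which includes the grid of [McKendall and Mintz, 1990].

Section 2 builds the noise distribution and the decision rule common to both problems. Section 3 treats contaminated noise, and section 4 treats envelopes.

## 2 Least-Favorable Noise Distribution

This section constructs a noise distribution $G^*$ and a rule $\delta^*$ that is minimax when the noise is known to be $G^*$. It then reduces the robust problem to one inequality.

The distribution $G^*$ need not have a monotone likelihood ratio. Its likelihood ratio is monotone for the particular shift $2e$, a property used for one measurement in [Kamberova and Mintz, 1999]. The equalizer construction follows [Zeytinoglu and Mintz, 1984] and [McKendall and Mintz, 1990]. The passage from tests to an estimator, with its random tie-break, follows [Huber, 1968].

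### 2.1 Decision Problems

The noises $V_1,\dots,V_N$ are independent. Their distributions lie in a class $\mathcal G$ and need not be equal. Rules may be randomized. Fix $e>0$.

**Definition: parameter space of size $M$** There are three kinds of parameter space.

- The *line* is $\mathbb R$, with loss $1\{|\delta-\theta|>e\}$. Its size is $M=\infty$.
- An *interval* is $[0,d]$ with $d>2e$, with the same loss. Its size is $M=\lceil d/2e\rceil$.
- The *grid* of size $M\ge2$ is $\{0,2e,\dots,2e(M-1)\}$, with loss $1\{\delta\ne\theta\}$.

The space $\Theta_n$ of [McKendall and Mintz, 1990] is a translate of the grid with $2e=1$ and $M=2n+1$.

**Definition: least favorable** A distribution $G^*\in\mathcal G$ is *least favorable* if the minimax risk over $\mathcal G$ equals the minimax risk when every noise is known to have distribution $G^*$.

**Remark** When such a distribution exists, requiring the noises to be identically distributed does not change the minimax risk.

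### 2.2 Clipped Likelihood Ratio

**Notation** Let $f$ be an even, positive, continuously differentiable density, with distribution $F$ and upper tail $\bar F$. Let $0\le\varepsilon<1$. Define

$$\ell(x):=\log\frac{f(x-e)}{f(x+e)},\qquad A(x):=(1-\varepsilon)\bar F(x)+\frac\varepsilon2,$$

$$D(x):=\exp(\ell(x))\,A(x+e)-A(x-e).$$

The function $\ell$ is odd. Direct computation gives

$$D(0)<0,\qquad D'(x)=\ell'(x)\exp(\ell(x))\,A(x+e).\tag{1}$$

**Definition: clipping point** A number $k>0$ is a *clipping point* if $\ell$ is strictly increasing on $[-k,k]$ and $D(k)=0$. Given a clipping point, put

$$c:=\ell(k),\qquad \psi(x):=\ell(\max\{-k,\min\{x,k\}\}).$$

Let $g$ be the even function determined by

$$g(y):=\begin{cases}(1-\varepsilon)f(y)&\text{if } |y|\le k+e\\ \exp(-c)\,g(y-2e)&\text{if } y>k+e.\end{cases}$$

**Proposition 1** *The function $g$ is the density of a distribution $G^*$. The upper tail of $G^*$ equals $A$ on $[-k-e,k+e]$, and*

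$$\frac{g(x-e)}{g(x+e)}=\exp(\psi(x)),\qquad x\in\mathbb R.\tag{2}$$

*Proof.* Summing a geometric series and using $D(k)=0$ gives

$$\int_{k+e}^\infty g=\frac{A(k-e)-A(k+e)}{\exp(c)-1}=A(k+e).\tag{3}$$

The mass of $[-k-e,k+e]$ is $1-2A(k+e)$. The first two claims follow. Equation (2) is the definition of $\ell$ for $|x|\le k$ and the recursion for $x>k$. It follows by symmetry for $x<-k$. □

**Notation** The symbols $P^*$ and $E^*$ mean that every noise has distribution $G^*$. Define

$$T(t):=\sum_{j=1}^N\psi(Z_j-t),\qquad S:=\sum_{j=1}^N\psi(V_j-e).$$

Then $T(\theta+e)=S$. Also $T(\theta-e)=-\check S$, where $\check S$ is $S$ computed from $-V_1,\dots,-V_N$. Finally, define

$$\chi(s):=1\{s>0\}+\tfrac12\,1\{s=0\},\qquad r_\infty:=2E^*\chi(S).$$

By (2), $T(t)$ is the log-likelihood ratio of $t+e$ against $t-e$ under the noise $G^*$. The total-variation distance between these two hypotheses is therefore $E^*\chi(-S)-E^*\chi(S)=1-r_\infty$.

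### 2.3 Equalizer Equations

Let $W$ be uniform on $(0,1)$ and independent of the measurements. For $0\le u\le1$, define

$$p(s,W):=P^*(S>s)+W\,P^*(S=s),$$

$$\varphi_u(s):=\Pr(p(s,W)<u),\qquad \beta(u):=E^*\varphi_u(-S).$$

The function $p$ is non-increasing in $s$. The test $\varphi_u(T(t))$ is the Neyman–Pearson test of size $u$ for $t-e$ against $t+e$, and $\beta(u)$ is its power. The two hypotheses are mutually absolutely continuous. Hence $\beta$ is continuous and non-decreasing, with $\beta(0)=0$ and $\beta(1)=1$. Moreover, $\beta(u)-u\le1-r_\infty$.

For finite $M\ge2$, the *equalizer equations* in the unknowns $r,u_1,\dots,u_{M-1}$ are

$$u_i+1-\beta(u_{i-1})=r,\quad i=1,\dots,M,\qquad\text{where } u_0:=1,\ u_M:=0.$$

**Proposition 2** *The equalizer equations have a unique solution, and it satisfies $1>u_1\ge\dots\ge u_{M-1}>0$. The value $r_M$ of $r$ satisfies*

$$r_M\ge(1-1/M)\,r_\infty.\tag{4}$$

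*Proof.* Extend $\beta$ by zero to negative arguments. For $r\in[0,1]$, let $u_0(r):=1$ and $u_i(r):=\beta(u_{i-1}(r))-1+r$. The function $u_M(r)$ is continuous and strictly increasing, with $u_M(0)=-1$ and $u_M(1)=1$. It has one zero $r_M$.

At this zero $u_1=r_M<u_0$, so the sequence is non-increasing. If $u_i\le0$ for some $i<M$, then every later term equals $r_M-1<0$, which is impossible. Adding the equations gives

$$Mr_M=M-1-\sum_{i=1}^{M-1}(\beta(u_i)-u_i)\ge(M-1)r_\infty.\quad\square$$

### 2.4 Decision Rule

**Definition: the rule $\delta^*$ on the line** The function $T$ is continuous and non-increasing, and it runs from $Nc$ to $-Nc$. Its zeros form an interval $[t_-,t_+]$. The rule $\delta^*$ chooses $t_-$ or $t_+$ by a fair coin.

**Definition: the rule $\delta^*$ for finite $M$** For $i=1,\dots,M-1$, let $u(t):=u_i$ on $[(2i-1)e,(2i+1)e)$. Let $u((2M-1)e):=u_{M-1}$. A point $t\in[e,(2M-1)e]$ is *passed* if

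$$p(T(t),W)<u(t).$$

The left side is non-decreasing in $t$ and the right side is non-increasing. The passed points therefore form an initial segment of $[e,(2M-1)e]$.

- On an interval, $\delta^*$ is the supremum of the passed points, or $e$ if there are none.
- On a grid, $\delta^*$ is $2e$ times the number of passed points among $e,3e,\dots,(2M-3)e$.

**Remark** For each value of the randomizer, $\delta^*$ is non-decreasing in every measurement.

### 2.5 Risk Function

**Proposition 3** *If every noise has distribution $G^*$, then every rule has maximum risk at least $r_M$ on a parameter space of size $M\le\infty$.*

*Proof.* Consider first the grid $\theta_i=2e(i-1)$ and a rule $\delta$ with maximum risk $r$. The rule may be assumed to take values in the grid. Let $v_i$ be the probability under $\theta_i$ that $\delta>\theta_i$, and let $v_0:=1$. By the Neyman–Pearson lemma, the probability under $\theta_i$ that $\delta\ge\theta_i$ is at most $\beta(v_{i-1})$. Thus $r\ge v_i+1-\beta(v_{i-1})$. Induction gives $v_i\le u_i(r)$. Hence $u_M(r)\ge0$, and so $r\ge r_M$.

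An interval of size $M$ contains $0,h,\dots,(M-1)h$ for all $h>2e$ close enough to $2e$. Round a rule of maximum risk $r$ to the nearest of these points. The rounded rule identifies each point with probability at least $1-r$. As $h\downarrow2e$, the $M$ sampling distributions converge in total variation to those of the grid. So $r\ge r_M$.

The line contains intervals of every size, and (4) completes the proof. □

**Definition: error functions** The line has the single error function $\chi$. For finite $M$, the error functions are $\varphi_{u_i}(s)$ and $1-\varphi_{u_i}(-s)$, for $i=1,\dots,M-1$. All of them are non-decreasing.

**Proposition 4** *Let $\mathcal G$ contain $G^*$ and be closed under the reflection $V\mapsto-V$. Suppose that*

$$E\varphi(S)\le E^*\varphi(S)\tag{5}$$

*for each error function $\varphi$ and all noise distributions in $\mathcal G$. Then $\delta^*$ is minimax, $G^*$ is least favorable, and the minimax risk is $r_M$.*

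*Proof.* By proposition 3 it suffices to bound the risk of $\delta^*$ by $r_M$.

On the line, $t_->\theta+e$ implies $S>0$, and $t_+>\theta+e$ implies $S\ge0$. The probability of an error from above is thus at most $E\chi(S)$. In the same way, the probability of an error from below is at most $E\chi(\check S)$. By (5), each is at most $r_\infty/2$.

For finite $M$, let $2e(i-1)\le\theta<2ei$, with $\theta=2eM$ assigned to $i=M$. An error from above requires that $i<M$ and that $\theta+e$ be passed. Its probability is at most $E\varphi_{u_i}(S)\le u_i$. An error from below requires that $i>1$ and that $\theta-e$ not be passed. Its probability is at most $E[1-\varphi_{u_{i-1}}(-\check S)]\le1-\beta(u_{i-1})$. The two bounds add to $r_M$. □

## 3 Contaminated Noise Distribution

This section proves inequality (5) for the class

$$\mathcal C:=\{(1-\varepsilon)F+\varepsilon H:\ H\text{ symmetric about }0\}.$$

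Throughout the section, $0<\varepsilon<1$ and $f=\exp(-\rho)$, where $\rho$ is even and twice continuously differentiable with $\rho''>0$.

Section 3.1 illustrates the main result. Section 3.2 shows that $G^*\in\mathcal C$. Section 3.3 proves an inequality for random signs, and section 3.4 converts it into a bound on the risk. Section 3.5 gives the minimax theorem for the line. Section 3.6 treats intervals and grids.

### 3.1 Introduction

**Example 3.1** Let $F$ be the standard Gaussian distribution $\Phi$. Then $\ell(x)=2ex$, and $\delta^*$ on the line is a root of Huber's equation

$$\sum_{j=1}^N\max\{-k,\min\{Z_j-t,k\}\}=0.$$

By (3), the clipping point solves

$$\frac{\Phi(k+e)-\Phi(k-e)}{\exp(2ek)-1}-\Phi(-k-e)=\frac{\varepsilon}{2(1-\varepsilon)}.$$

It does not depend on $N$. For $\varepsilon=0.1$ and $e=0.5$, it is $k\approx1.095$. The asymptotic value of [Huber, 1964] for this $\varepsilon$ is $1.140$. □

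**Example 3.2** Let $N=2$ in example 3.1. If $|Z_1-Z_2|\le2k$, then $\delta^*$ averages the measurements. Otherwise it picks one at random and moves it a distance $k$ toward the other. Theorem 1 shows that no rule guarantees greater confidence for an interval of half-width $e$. □

**Remark** If $e<k$, then $\psi(V-e)$ is not stochastically largest under $G^*$. Contamination at zero makes $\Pr(\psi(V-e)>-c)$ larger than it is under $G^*$, by $\varepsilon/2$. Inequality (5) therefore fails for some non-decreasing functions $\varphi$, and the method of [Huber, 1965] does not apply.

### 3.2 Clipping Point

**Proposition 5** *There is exactly one clipping point $k$. Furthermore, $G^*=(1-\varepsilon)F+\varepsilon H^*$, where $H^*$ is a symmetric distribution with no mass in $[-k-e,k+e]$.*

*Proof.* Here $\ell'(x)=\rho'(x+e)-\rho'(x-e)>0$. By (1), $D$ increases strictly from $D(0)<0$. Its limit at infinity is at least $(\exp(\ell(1))-1)\varepsilon/2>0$. Thus $k$ exists and is unique.

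For $y>k+e$,

$$f(y)=\exp(-\ell(y-e))f(y-2e)\le\exp(-c)f(y-2e).$$

Induction over intervals of length $2e$ gives $g\ge(1-\varepsilon)f$. The difference is even, has mass $\varepsilon$, and vanishes on $[-k-e,k+e]$. □

**Definition: condition U** The density $f$ satisfies *condition U* at tolerance $e$ if

$$x\mapsto\frac{\sqrt{f(x-e)f(x+e)}}{\ell'(x)}$$

is non-increasing on $(0,k)$.

**Example 3.3** The numerator is even and log-concave, so it is non-increasing for $x>0$. If $\rho''$ is non-decreasing on $[0,\infty)$, then $\ell''(x)=\rho''(x+e)-\rho''(|x-e|)\ge0$ for $x>0$. Condition U then holds for all $e$ and $\varepsilon$. This covers the Gaussian density. The logistic density also satisfies condition U, because its ratio is the constant $1/(4\sinh e)$. □

### 3.3 Sums of Random Signs

Shortening the steps of a symmetric random walk can increase its tail probabilities. Proposition 6 shows that this does not happen at integer levels when ties count one half, even after any symmetric unimodal variable is added. It uses two classical results.

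**Intersection theorem** [Katona, 1964] Let $1\le t\le n$. Let $\mathcal F$ be a family of subsets of an $n$-element set such that any two members, equal or not, share at least $t$ elements. Then

$$|\mathcal F|\le\sum_{i\ge(n+t)/2}\binom ni\quad(n+t\text{ even}),\qquad |\mathcal F|\le2\sum_{i\ge(n+t-1)/2}\binom{n-1}i\quad(n+t\text{ odd}).$$

**Symmetric unimodal distributions** [Dharmadhikari and Joag-Dev, 1988, chapter 1] The symmetric unimodal distributions are the mixtures of the point mass at zero and the uniform distributions on intervals $(-t,t)$ (Khintchine). They are closed under convolution (Wintner).

**Proposition 6** *Let $\sigma_1,\dots,\sigma_n$ be independent fair signs, and let $0\le b_j\le1$. Put $U:=\sum b_j\sigma_j$ and $B:=\sum\sigma_j$. Let $Y$ be symmetric, unimodal, and independent of the signs. Then for every integer $m\ge0$,*

$$E\chi(U+Y-m)\le E\chi(B+Y-m).$$

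*Proof.* For a random variable $X$ and $t\ge0$, define

$$Q_X(t):=\int_{m-t}^{m+t}\Pr(X>x)\,dx.$$

If $Y$ is uniform on $(-t,t)$, then $E\chi(X+Y-m)=Q_X(t)/2t$. The case $Y=0$ is the limit as $t\downarrow0$. It therefore suffices to prove that $Q_U(t)\le Q_B(t)$ for all $t\ge0$.

*Step 1: the case $t\le1$.* Let $b_{n+1}:=v\in(0,1)$, and let $\sigma_{n+1}$ be another fair sign. Identify a sign vector with the set of its positive coordinates. Let $\mathcal F$ be the family on which $U+v\sigma_{n+1}>m$. For $\sigma,\sigma'\in\mathcal F$,

$$2m<\sum_{j\le n+1}b_j(\sigma_j+\sigma'_j)\le2\,\#\{j:\sigma_j=\sigma_j'=1\}.$$

Any two members thus share at least $m+1$ of the $n+1$ elements. If $m>n$, the family is empty. Otherwise the intersection theorem bounds its probability by $\Pr(B+\sigma_{n+1}\ge m+1)$ when $n+m$ is even, and by $\Pr(B\ge m+1)$ when $n+m$ is odd. Since $B$ has the parity of $n$, every case gives

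$$\Pr(U+v\sigma_{n+1}>m)\le\tfrac12[\Pr(B>m)+\Pr(B\ge m)].\tag{6}$$

Since $B$ is an integer, (6) can be written

$$\Pr(U>m+v)+\Pr(U>m-v)\le\Pr(B>m+v)+\Pr(B>m-v).$$

Integration over $0<v<t$ gives $Q_U(t)\le Q_B(t)$.

*Step 2: $Q_B$ is convex on $[0,\infty)$.* For non-integer $t>0$, the symmetry of $B$ gives

$$Q_B'(t)=1-\Pr(t-m\le B\le t+m).$$

When $t$ crosses a positive integer $i$, the window loses the point $i-m$ and gains the point $i+m$. These points have the same parity, and $|i-m|\le i+m$. Hence $\Pr(B=i+m)\le\Pr(B=i-m)$, and $Q_B'$ is non-decreasing.

*Step 3: induction on $n$.* The case $n=0$ is trivial. For $n\ge1$, step 1 allows the assumption $t\ge1$. Let $U'$ and $B'$ be the sums of the first $n-1$ terms. Conditioning on $\sigma_n$ writes $2Q_U(t)$ as the sum of the integrals of $\Pr(U'>x)$ over two intervals of half-width $t$, centered at $m\pm b_n$. Replace these intervals by their union and their intersection. Then

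$$\begin{aligned}Q_U(t)&=\tfrac12[Q_{U'}(t+b_n)+Q_{U'}(t-b_n)]\\&\le\tfrac12[Q_{B'}(t+b_n)+Q_{B'}(t-b_n)]\\&\le\tfrac12[Q_{B'}(t+1)+Q_{B'}(t-1)]=Q_B(t).\end{aligned}$$

The first inequality is the induction hypothesis, and the second is step 2. □

**Remark** Sharp tail bounds of the kind (6), and their connection with intersecting families, appear in [Dzindzalieta et al., 2012]. The risk analysis needs the additional summand $Y$.

### 3.4 Risk Function

Proposition 7 is the central inequality. Its proof first makes the noise worse, in such a way that each summand of $S$ becomes either the constant $-c$ or a true log-likelihood ratio. A change of measure then removes the drift, and proposition 6 applies. The constant summands shift the threshold by a whole multiple of $c$, which is why integer levels suffice.

**Proposition 7** *Assume condition U. For every $N\ge1$ and all noise distributions in $\mathcal C$,*

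$$E\chi(S)\le E^*\chi(S).$$

*Proof.* Write $\Delta_y$ for the unit mass at $y$. The left side is linear in each contaminating distribution $H_j$. It is therefore enough to treat $H_j=\frac12(\Delta_{x_j}+\Delta_{-x_j})$ with $x_j\ge0$. Put

$$a_j:=\psi(x_j-e),\qquad b_j:=\psi(x_j+e).$$

Then $a_j\le b_j$ and $0<b_j\le c$. A contaminated summand $\psi(V_j-e)$ equals $a_j$ or $-b_j$.

*Step 1: a larger summand.* Let $\mu$ be the image under $\ell$ of the measure $(1-\varepsilon)f(x+e)\,dx$ on $(-k,k)$. Let $q:=(1-\varepsilon)\bar F(k+e)$. The uncontaminated noise gives the summand mass $q$ at $c$. It gives mass $(1-\varepsilon)\bar F(k-e)$ at $-c$, and since $D(k)=0$ this mass equals $\exp(c)\,q+\frac\varepsilon2(\exp(c)-1)$. The distribution of $\psi(V_j-e)$ is therefore

$$\mu+q\,[\Delta_c+\exp(c)\Delta_{-c}]+\tfrac\varepsilon2[\Delta_{a_j}+\Delta_{-b_j}+(\exp(c)-1)\Delta_{-c}].$$

Move the mass $\frac\varepsilon2$ at $a_j$ up to $b_j$. Move mass $\frac\varepsilon2(\exp(b_j)-1)$ from $-c$ up to $-b_j$. The result is the sum of four measures:

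$$\begin{aligned}&\text{(I)}\quad\mu, &&\text{(II)}\quad q\,[\Delta_c+\exp(c)\Delta_{-c}],\\&\text{(III)}\quad\tfrac\varepsilon2[\Delta_{b_j}+\exp(b_j)\Delta_{-b_j}],\qquad&&\text{(IV)}\quad\tfrac\varepsilon2(\exp(c)-\exp(b_j))\Delta_{-c}.\end{aligned}$$

Generate independent variables $X_j$ with these distributions by drawing first a type, I to IV, and then a value. Both moves were upward, so

$$E\chi(S)\le E\chi\Big(\sum_jX_j\Big).\tag{7}$$

*Step 2: rounding.* Let $X_j':=c\,\operatorname{sgn}X_j$ if the type is III, and let $X'_j:=X_j$ otherwise. The distribution of $X_j'$ is

$$\mu+A(k+e)\Delta_c+A(k-e)\Delta_{-c}.$$

By proposition 1 this is the distribution of $\psi(V-e)$ under $G^*$. Hence

$$E\chi\Big(\sum_jX_j'\Big)=E^*\chi(S).\tag{8}$$

*Step 3: change of measure.* Condition on all the types. Let $m$ be the number of summands of type IV, and let $Y$ be the sum of those of type I. Write each summand of type II or III as $c_j\sigma_j$, where $0<c_j\le c$ and $\sigma_j=\pm1$. Define

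$$L:=Y+\sum c_j\sigma_j,\qquad L':=Y+c\sum\sigma_j.$$

Then $\sum X_j=L-mc$ and $\sum X_j'=L'-mc$.

The sign $\sigma_j$ has probabilities proportional to $\exp(-c_j\sigma_j/2)$. Next,

$$f(x+e)=\exp(-\ell(x)/2)\sqrt{f(x-e)f(x+e)}.$$

A summand of type I thus has a density proportional to $\exp(-y/2)\,\nu(y)$ on $(-c,c)$, where $\nu(\ell(x))$ is the ratio in condition U. The function $\nu$ is even, and by condition U it is unimodal.

Let $\tilde E$ denote expectation when all these variables are independent, the signs are fair, and the summands of type I have density proportional to $\nu$. The conditional distribution has density proportional to $\exp(-L/2)$ with respect to this new one. Under the new one, $Y$ is symmetric and unimodal. Proposition 6, after division by $c$, gives

$$\tilde E\zeta\ge0,\qquad\text{where }\zeta:=\chi(L'-mc)-\chi(L-mc).$$

If $L>mc$, then $\zeta\le0$. If $L<mc$, then $\zeta\ge0$. In every case,

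$$\zeta\exp(-L/2)\ge\zeta\exp(-mc/2).$$

Consequently $\tilde E[\zeta\exp(-L/2)]\ge0$, so the conditional expectation of $\zeta$ is non-negative. Averaging over the types gives $E\chi(\sum X_j)\le E\chi(\sum X_j')$. Now (7) and (8) complete the proof. □

### 3.5 Minimax Rule

**Theorem 1** *Let $f=\exp(-\rho)$, where $\rho$ is even and twice continuously differentiable with $\rho''>0$. Let $e>0$ and $0<\varepsilon<1$. Assume condition U, which always holds for the Gaussian and logistic densities. Let the parameter space be the line and the uncertainty class be $\mathcal C$. Then the following hold for every $N\ge1$:*

1. *The rule $\delta^*$ is minimax among all randomized rules.*
2. *The distribution $G^*$ is least favorable.*
3. *The minimax risk is*
$$r_\infty=\int_{\mathbb R^N}\min\Big\{\prod_jg(z_j),\ \prod_jg(z_j-2e)\Big\}\,dz.$$
4. *Every translation-equivariant minimax rule is almost surely a root of $T(t)=0$, for Lebesgue-almost every sample.*

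*Proof.* Propositions 4, 5, and 7 give the first three statements. The integral is one minus the total-variation distance of section 2.2.

For the fourth, let $\delta$ be equivariant. Write a sample as $y-t(1,\dots,1)$ with $y_N=0$. Under $G^*$, the confidence of $\delta\pm e$ is

$$E\int K_y(\delta(y))\,dy_1\cdots dy_{N-1},\qquad K_y(a):=\int_{a-e}^{a+e}\prod_jg(y_j-t)\,dt,$$

where the expectation is over the randomization. By (2), $K_y'(a)$ has the sign of $\sum_j\psi(y_j-a)$. The maximizers of $K_y$ are therefore exactly the roots. A rule that violates statement 4 thus has greater risk under $G^*$ than $\delta^*$ has. The risk of $\delta^*$ under $G^*$ is constant in $\theta$, and by proposition 3 it is at least $r_\infty$. □

The asymptotic solution of [Huber, 1964] is the limit of these exact solutions.

**Corollary 2** *Let $F=\Phi$, with density $\phi$, and fix $\varepsilon\in(0,1)$. Let $e=a/\sqrt N$ with $a>0$ fixed. As $N\to\infty$, the clipping point tends to the root $k_0$ of*

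$$\frac{\phi(k_0)}{k_0}-\Phi(-k_0)=\frac{\varepsilon}{2(1-\varepsilon)}.$$

*The minimax risk tends to $2\Phi(-a\sqrt I)$, where $I:=(1-\varepsilon)(2\Phi(k_0)-1)$ is Huber's least Fisher information.*

*Proof.* As $e\to0$, the increasing function $D(x)/2e$ tends to $xA(x)-(1-\varepsilon)\phi(x)$. This limit is strictly increasing and vanishes at $k_0$. Hence $k\to k_0$. Under $G^*$, the bounded variable $\psi(V-e)/2e$ has mean $-eI+o(e)$. Its variance tends to

$$(1-\varepsilon)\int_{-k_0}^{k_0}x^2\phi(x)\,dx+2k_0^2A(k_0)=I.$$

The central limit theorem now gives the limit of $2E^*\chi(S)$. □

### 3.6 Restricted Parameter Space

On an interval or a grid, the error functions jump at points other than zero, and proposition 7 does not apply. This section proves (5) once $N$ exceeds a bound that is independent of the tolerance and of the parameter space. Condition U is not needed.

**Proposition 8** *Fix $w,\eta\in(0,1)$ and $C,\gamma>0$. The following holds for all $n$ larger than a bound that depends only on these constants.*

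*Let $X_1,\dots,X_n$ be independent with values in $[-1,1]$. Suppose that each distribution is at least $w$ times the uniform distribution on $(-1,1)$. Let $Y:=\sum X_j$, and let $EY-C\le\kappa\le(1-\eta)n$. Let $J_1,J_2\subset[\kappa-1,\kappa+1]$ be intervals with $\sup J_1\le\inf J_2$ and with lengths $|J_1|\ge|J_2|+\gamma/\sqrt n$. Then*

$$\Pr(Y\in J_1)\ge\Pr(Y\in J_2).$$

*Proof.* All estimates are uniform under the hypotheses.

*Step 1: tilting.* Let $P_\tau$ have density proportional to $\exp(\tau Y)$ with respect to the given distribution. Since $\Pr(X_j>1-\eta/4)\ge w\eta/8$,

$$P_\tau(X_j\le1-\eta/2)\le\frac{8}{w\eta}\exp(-\tau\eta/4),\qquad\tau>0.$$

So there is a constant $\tau_1>0$ with $E_{\tau_1}X_j\ge1-\eta$. For $|\tau|\le\tau_1$, each tilted distribution is at least $w':=w\exp(-2\tau_1)$ times the uniform one. The variance $s^2$ of $Y$ under $P_\tau$ then lies in $[nw'/3,\,n]$. This variance is the derivative of $E_\tau Y$. For large $n$ there is consequently a $\tau$ such that

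$$E_\tau Y=\kappa,\qquad -3C/(w'n)\le\tau\le\tau_1.$$

*Step 2: a local limit.* Under $P_\tau$, draw each $X_j$ from the uniform distribution with probability $w'$, and from the residual distribution otherwise. Let $K$ be the binomial number of uniform draws. Then $P_\tau(K<3)$ is exponentially small in $n$. Define

$$\hat q(y):=E_\tau[\exp(iy(Y-\kappa));\,K\ge3].$$

For $|y|\ge1$, the bound $|\sin y/y|\le\min\{\sin1,1/|y|\}$ gives

$$|\hat q(y)|\le|y|^{-3}(\sin1)^{-3}\,(1-w'+w'\sin1)^n.$$

Thus $\hat q$ is the Fourier transform of a continuously differentiable function $q$, and these frequencies contribute exponentially little to $q$ and $q'$.

For $|y|\le1$, $\hat q(y)$ differs exponentially little from the characteristic function of $Y-\kappa$. The modulus of that function is at most

$$\Big(1-w'+w'\,\frac{\sin y}y\Big)^n\le\exp(-nw'y^2/7).$$

Its value at $y/s$ tends to $\exp(-y^2/2)$ by Lyapunov's theorem. Fourier inversion and dominated convergence give, uniformly for $|x|\le1$,

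$$s\,q(x)\to(2\pi)^{-1/2},\qquad s^2q'(x)\to0.$$

*Step 3: comparison.* Let $\tilde q(x):=\exp(-\tau x)q(x)$. On $[-1,1]$, this function is bounded below by a constant times $n^{-1/2}$, and

$$(\log\tilde q)'=-\tau+q'/q\le o(n^{-1/2}).$$

Up to a common positive factor, $\Pr(Y\in J_i)$ is the integral of $\tilde q$ over $J_i-\kappa$ plus an exponentially small term. Let $\kappa+x_0$ lie between the two intervals. Up to the same factor, $\Pr(Y\in J_1)-\Pr(Y\in J_2)$ is at least

$$\tilde q(x_0)\big(|J_1|-|J_2|-o(n^{-1/2})\big).$$

This is positive for large $n$. □

**Theorem 3** *Let $f=\exp(-\rho)$, where $\rho$ is even and twice continuously differentiable with $\rho''>0$. Let $0<\varepsilon<1$. There is an integer $N_0$, depending only on $f$ and $\varepsilon$, with the following property. Let $N\ge N_0$ and $e>0$. Let the parameter space have size $3\le M\le\infty$, and suppose that $r_M\le\frac12$. Then for the class $\mathcal C$:*

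1. *The rule $\delta^*$ is minimax among all randomized rules.*
2. *The distribution $G^*$ is least favorable.*
3. *The minimax risk is $r_M$.*

**Remark** By proposition 3, the hypothesis $r_M\le\frac12$ holds whenever some rule guarantees confidence $\frac12$.

*Proof.* It suffices to verify (5). Put $\xi:=\psi/c$ and $X_j:=\xi(V_j-e)$. Contamination at $\pm x$, with $x\ge0$, gives $X_j$ the two values

$$a:=\xi(x-e),\qquad -b:=-\xi(x+e),\qquad\text{where }|a|\le b\le1.$$

The contamination $H^*$ gives the values $\pm1$. If $e\ge k$, then $b=1$ for every $x$, and (5) holds because $\varphi$ is non-decreasing. Assume from now on that $e<k$. All constants below depend only on $f$ and $\varepsilon$.

*Step 1: $k$ lies between two positive constants.* Convexity of $\rho$ gives $e\rho'(k)\le c\le2e\rho'(2k)$. Let $F_k$ be the mass of $F$ on $[k-e,k+e]$. Equation (3) and the bounds $\varepsilon/2\le A(k+e)\le\frac12$ give

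$$\tfrac\varepsilon2\,c\le F_k,\qquad 2(1-\varepsilon)F_k\le\exp(c)-1.$$

In the first inequality, distinguish $e\le k/2$ from $e>k/2$. The result is

$$\tfrac\varepsilon2\rho'(k)\le\max\{2f(k/2),\,2/k\},$$

which bounds $k$ from above. The second inequality, with $F_k\ge2ef(2k)$, gives

$$2(1-\varepsilon)f(2k)\le\rho'(2k)\exp(2k\rho'(2k)).$$

This bounds $k$ from below, because $\rho'(0)=0$.

It follows that $c/e$, and $\ell'/e$ on $[-k,k]$, lie between positive constants. So does $\xi'$ on $(-k,k)$. Also $f$ is bounded below on $(e-k,e+k)$. For every noise distribution in $\mathcal C$, the distribution of $X_j$ is therefore at least a constant $w$ times the uniform distribution on $(-1,1)$.

*Step 2: $e\sqrt N$ is bounded below.* By (4), $r_\infty\le\frac34$. Pinsker's inequality and the symmetry of $G^*$ give

$$2(1-r_\infty)^2\le-E^*S=\tfrac N2E^*[\psi(V+e)-\psi(V-e)]\le Ne\max_{[-k,k]}\ell'.$$

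By step 1 the right side is at most a constant times $Ne^2$.

*Step 3: location of the jumps.* Each error function $\varphi(s)$ is zero below some point $c\kappa$ and one above it. The function $1-\varphi(-s)$ is also an error function, and it jumps at $-c\kappa$. Both have expectation at most $r_M\le\frac12$ under $G^*$. Hence $P^*(\sum X_j>\pm\kappa)\le\frac12$.

Let $\bar x:=E^*X_j$. Then $-(1-\varepsilon)\le\bar x\le0$, because $H^*$ contributes nothing to this mean. The $X_j$ are bounded and have variance at least $w/3$. For large $N$, the Berry–Esseen theorem thus gives $\pm\kappa\ge N\bar x-C$ for a constant $C$. Therefore

$$N\bar x-C\le\kappa\le(1-\varepsilon)N+C.\tag{9}$$

*Step 4: replacement.* Change the contaminating distributions to $H^*$ one sensor at a time. At a given stage, let $Y$ be the sum of the other $N-1$ variables $X_j$, and let $\Gamma(y):=E\varphi(c(Y+y))$. The change does not decrease $E\varphi(S)$ provided that, for every $x\ge0$,

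$$\Gamma(1)-\Gamma(a)\ge\Gamma(-b)-\Gamma(-1).\tag{10}$$

This is clear if $b=1$. If $b<1$, then $x\pm e\in(-k,k)$. Steps 1 and 2 then give $b-a\ge\gamma/\sqrt{N-1}$ for a constant $\gamma>0$.

The left side of (10) is at least $\Pr(Y\in J_1)$, and the right side is at most $\Pr(Y\in J_2)$, where

$$J_1:=(\kappa-1,\kappa-a),\qquad J_2:=[\kappa+b,\kappa+1].$$

The interval $J_1$ lies to the left of $J_2$ and is longer by $b-a$. Since $a\le b$ for every $x$, each noise distribution in $\mathcal C$ has $EX_j\le\bar x$. So (9) gives

$$EY-C-1\le\kappa\le(1-\varepsilon/2)(N-1)$$

for large $N$. Proposition 8 now proves (10). □

**Remark** The proof gives no numerical value for $N_0$. For finite $M$ and $e<k$, it leaves open the cases $N<N_0$ and $r_M>\frac12$. In the two-scale examples of [McKendall and Mintz, 1990], where the reduction to one noise distribution fails, the risks exceed $\frac12$.

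## 4 Noise Distribution with a Tail Envelope

This section returns to the assumptions of section 2.2. The density $f$ need not be log-concave, and $\varepsilon$ may be zero. The uncertainty class is

$$\mathcal E:=\{G:\ \Pr(V>x)\le A(x)\text{ and }\Pr(V<-x)\le A(x)\text{ for all }x\ge0\},$$

where $V$ has distribution $G$. This class contains $F$ at every smaller scale, with or without symmetric contamination. It also contains asymmetric and discrete distributions.

**Theorem 4** *Let $f$ be an even, positive, continuously differentiable density, and let $0\le\varepsilon<1$. Suppose that there is a clipping point $k\le e$ and that $D\ge0$ on $[k,\infty)$. Then for the class $\mathcal E$, for every $N\ge1$, and for every parameter space of size $2\le M\le\infty$:*

1. *The rule $\delta^*$ is minimax among all randomized rules.*
2. *The distribution $G^*$ is least favorable.*
3. *The minimax risk is $r_M$.*

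*Proof.* The ratio $A(x-e)/A(x+e)$ equals $\exp(c)$ at $x=k$. Its derivative is

$$-(1-\varepsilon)f(x+e)D(x)/A(x+e)^2.$$

Hence $\exp(-c)A(y-2e)\le A(y)$ for $y\ge k+e$. The upper tail $\bar G^*$ equals $A$ on $[k-e,k+e]$, and $\bar G^*(y)=\exp(-c)\bar G^*(y-2e)$ for $y\ge k+e$. Induction gives $\bar G^*\le A$ on $[k-e,\infty)$. Since $k\le e$ and $G^*$ is symmetric, $G^*\in\mathcal E$.

Let $V$ have a distribution in $\mathcal E$, and let $-k\le x<k$. Then $x+e\ge0$, and so

$$\Pr(\psi(V-e)>\ell(x))=\Pr(V>x+e)\le A(x+e)=P^*(\psi(V-e)>\ell(x)).$$

Each summand of $S$ is thus stochastically largest under $G^*$. This gives (5), and proposition 4 applies. □

**Example 4.1** For the densities and contamination levels of section 3, $D$ is increasing. Theorem 4 therefore applies whenever $e\ge k$. With $F=\Phi$, it covers contaminated Gaussian sensors whose scales are unknown but at most one. □

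**Corollary 5** *The conclusions of theorem 4 hold if $F$ is the standard Cauchy distribution, $0\le\varepsilon<1$, and $2e\ge1$.*

*Proof.* Here

$$\ell(x)=\log\frac{1+(x+e)^2}{1+(x-e)^2}.$$

This function increases strictly on $[0,\sqrt{1+e^2}\,]$ and then decreases to zero. By (1), $D$ increases from a negative value on the same interval and then decreases to its limit, which is zero. So $D$ has one positive zero $k$, this zero is a clipping point, and $D\ge0$ on $[k,\infty)$.

It remains to show that $D(e)\ge0$. Let $\vartheta:=\operatorname{arccot}(2e)\in(0,\pi/4]$. Convexity of $\sin^2$ on $[0,\pi/4]$ gives $\sin^2\vartheta\le2\vartheta/\pi$. Hence

$$(1+4e^2)\bar F(2e)=\frac{\vartheta}{\pi\sin^2\vartheta}\ge\frac12.$$

Therefore $D(e)=(1+4e^2)A(2e)-\frac12\ge0$. □

**Example 4.2** Let $F$ be standard Cauchy, $\varepsilon=0$, and $2e=1$. Then $k=\frac12$ and $\exp(c)=2$. The least-favorable density is Cauchy on $[-1,1]$ and is halved with each further unit step. The same density is least favorable for every number of sensors and every grid $\Theta_n$. □

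**Example 4.3** In example 4.2, let $N=1$ and let the grid be $\Theta_2=\{0,\pm1,\pm2\}$. Let $x$ be the point at which $\delta^*$ steps from $0$ to $1$. The equalizer equations reduce to

$$3\arctan x-\arctan(1-x)=\pi/2.$$

Thus $x\approx0.710$, and the minimax risk over $\mathcal E$ is $2\bar F(x)\approx0.607$.

The ziggurat rule of [McKendall and Mintz, 1990] has risk $0.592$ when the noise is exactly Cauchy. Cauchy noise clipped at $\pm11$ also belongs to $\mathcal E$, and it raises the risk of that rule at $\theta=0$ to $2\bar F(0.617)\approx0.648$. The ziggurat's advantage over monotonic rules is lost once the Cauchy tails are only an upper bound. □

**Remark** For the Cauchy envelope with $\varepsilon=0$ and $2e<1$, the problem remains open.

## References

[Dharmadhikari and Joag-Dev, 1988] S. Dharmadhikari and K. Joag-Dev. *Unimodality, Convexity, and Applications.* Academic Press, 1988.

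[Dzindzalieta et al., 2012] D. Dzindzalieta, T. Juškevičius, and M. Šileikis. Optimal probability inequalities for random walks related to problems in extremal combinatorics. *SIAM Journal on Discrete Mathematics*, 26(2):828–837, 2012. arXiv:1111.6332.

[Fauß et al., 2021] M. Fauß, A.M. Zoubir, and H.V. Poor. Minimax robust detection: classic results and recent advances. *IEEE Transactions on Signal Processing*, 69:2252–2283, 2021. arXiv:2105.09836.

[Fraiman et al., 2001] R. Fraiman, V.J. Yohai, and R.H. Zamar. Optimal robust M-estimates of location. *The Annals of Statistics*, 29(1):194–223, 2001.

[Gül, 2026] G. Gül. From asymptotic to finite-sample minimax robust hypothesis testing. arXiv:2602.19803, 2026.

[Huber, 1964] P.J. Huber. Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35(1):73–101, 1964.

[Huber, 1965] P.J. Huber. A robust version of the probability ratio test. *The Annals of Mathematical Statistics*, 36(6):1753–1758, 1965.

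[Huber, 1968] P.J. Huber. Robust confidence limits. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 10:269–278, 1968.

[Huber and Strassen, 1973] P.J. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *The Annals of Statistics*, 1(2):251–263, 1973.

[Kamberova and Mintz, 1999] G. Kamberova and M. Mintz. Minimax rules under zero-one loss for a restricted location parameter. *Journal of Statistical Planning and Inference*, 79(2):205–221, 1999.

[Katona, 1964] G. Katona. Intersection theorems for systems of finite sets. *Acta Mathematica Academiae Scientiarum Hungaricae*, 15:329–337, 1964.

[McKendall and Mintz, 1990] R. McKendall and M. Mintz. *Non-Monotonic Decision Rules for Sensor Fusion.* Technical report MS-CIS-90-56, Department of Computer and Information Science, University of Pennsylvania, August 1990.

[Ruckdeschel, 2010] P. Ruckdeschel. Consequences of higher order asymptotics for the MSE of M-estimators on neighborhoods. arXiv:1006.0123, 2010.

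[Zeytinoglu and Mintz, 1984] M. Zeytinoglu and M. Mintz. Optimal fixed size confidence procedures for a restricted parameter space. *The Annals of Statistics*, 12(3):945–957, 1984.

[Zeytinoglu and Mintz, 1988] M. Zeytinoglu and M. Mintz. Robust fixed size confidence procedures for a restricted parameter space. *The Annals of Statistics*, 16(3):1241–1253, 1988.
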